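\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\res}{res}
\newenvironment{Proof}{\par\noindent{\bf Proof.}}{\hfill$\triangle$\par\medskip}

\begin{document}
\begin{center}
{\bf CONTINUOUS SOLVABILITY OF THE IMPLICIT EULER SCHEME AND TOPOLOGY OF ONE-SIDED LIPSCHITZIAN DIFFERENTIAL INCLUSIONS}
\end{center}
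\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We ask whether the implicit Euler scheme reproduces the topology of an optimal control problem, and not only its minimizers, when the dynamics are relaxed one-sided Lipschitzian and possibly discontinuous. Our main result is that the implicit step can be solved continuously in its data, with the residual estimate of Beyn and Rieger up to an arbitrarily small loss in the constant. Hence every step is an absolute retract; even its connectedness seems to have been known only under additional structure. We deduce that the sets of discrete and of continuous-time trajectories are absolute retracts. They are mapped into each other continuously, with an error of order $h^{1/2}$ for autonomous systems. Finally, the level sets of a Bolza problem and of its discretization agree in homotopy up to a shift of levels of the same order. In particular, mountain pass and higher minimax values converge at this rate, and local minima created by the discretization are shallow.}

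\section{Introduction and Problem Formulation}

We consider the {\em Bolza problem} $(P)$:
\begin{equation}\label{cost}
\mbox{minimize}\quad J[x]:=\varphi_0\big(x(T)\big)+\int_0^Tf\big(x(t),t\big)\,dt
\end{equation}
among the absolutely continuous arcs $x\colon[0,T]\to\R^n$ such that
\begin{equation}\label{di}
\dot x(t)\in F\big(x(t),t\big)\ \mbox{ for a.e. }t\in[0,T],\qquad x(0)\in X_0,
\end{equation}
and $x(T)\in\Omega$. The set $\Omega$ is nonempty and closed, while $X_0$ and the values of $F$ are nonempty, compact, and convex. The mapping $F(\cdot,t)$ is {\em relaxed one-sided Lipschitzian} (ROSL) in the sense of Donchev \cite{d91,df}. It is upper semicontinuous, but it may have jumps, as in controlled systems with dry friction.

One step of the {\em implicit Euler scheme} for a mapping $F=F(x)$ is the set
\begin{equation}\label{step}
\Phi_h(x):=\big\{z\in\R^n\,\big|\;z\in x+hF(z)\big\}.
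\end{equation}
Beyn and Rieger \cite{br} proved that, if the ROSL constant $l$ satisfies $lh<1$, then for all $x,y\in\R^n$ there is $z\in\Phi_h(x)$ with
\begin{equation}\label{br}
|z-y|\le\frac1{1-lh}\dist\big(y,x+hF(y)\big).
\end{equation}
Mordukhovich and Tian \cite{mt} applied this result step by step, for $F$ continuous in $x$, to approximate a given trajectory of \eqref{di} by solutions of
\begin{equation}\label{ie}
z_j\in z_{j-1}+h_kF(z_j,t_j),\quad j=1,\ldots,k,\qquad z_0\in X_0,
\end{equation}
where $h_k:=T/k$ and $t_j:=jh_k$. They then recovered a given local minimizer as the limit of solutions to suitably penalized discrete problems. Distances between the solution sets of ROSL inclusions and of their discretizations are estimated in \cite{bf,br,d02,df}.

These results treat trajectories one at a time. They do not tell whether a path of trajectories can be followed by a path of discrete ones, or whether \eqref{ie} can separate nearby trajectories by a high barrier of the cost. This leads to our question: {\em can the implicit Euler approximation be carried out continuously for all trajectories at once, and does it preserve the topology of the feasible set and of the level sets of the cost?}

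The difficulty is present in a single step. The point $z$ in \eqref{br} comes from Kakutani's theorem, which gives no continuous dependence, and it cannot be replaced by a nearest point because $\Phi_h(x)$ need not be convex \cite[Example~12]{r}. If $hF$ is a contraction, then $\Phi_h(x)$ is an absolute retract by Ricceri's theorem \cite{ric}. This excludes the stiff and discontinuous systems for which implicit schemes are designed. Path connectedness is known when $F$ is a continuous one-sided Lipschitzian vector field plus a fixed set \cite[Corollary~10]{r}, and more generally when $F$ is parameterized by a path connected family of such fields \cite[Proposition~15]{rw}. Eberhard, Mordukhovich, and Rieger \cite[Section~5]{emr} point out that almost nothing is known about the topology of preimages under general ROSL mappings with negative constants, which are exactly the sets \eqref{step} with $lh<1$. In continuous time, Lipschitzian inclusions admit continuous selections of trajectories \cite{c}, and their solution sets are absolute retracts \cite{bcf,dp}. For upper semicontinuous inclusions the general theory gives only the $R_\delta$ property \cite{g}, which does not imply path connectedness.

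We answer the question affirmatively, without assuming continuity of $F(\cdot,t)$ or the existence of a parameterization. Section~2 collects the preliminaries. In Section~3 we prove the main result: the point $z$ in \eqref{br} can be chosen {\em continuously} in $(x,y)$ if the constant is multiplied by any factor greater than one. Thus $\Phi_h(x)$ is an absolute retract whenever $lh<1$, while for $lh=1$ it can be the topologist's sine curve. The proof follows the residual of least norm of a smoothed inclusion. This is a continuous-time relative of the iteration in \cite{br2}, and flows were earlier used to solve ROSL inclusions in \cite{d04}. The new ingredient is a small conical perturbation that confines the flow independently of the smoothing.

Section~4 shows that the trajectory sets of \eqref{di} and \eqref{ie} are absolute retracts and constructs continuous mappings between them. For autonomous systems these mappings move points by $O(h_k^{1/2})$, the order known for individual trajectories of explicit schemes with discontinuous right-hand sides \cite{d02}. Section~5 compares the level sets and minimax values of $(P)$ with their discrete counterparts, and Section~6 lists some remaining questions.

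\section{Basic Definitions and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $\|\cdot\|$ for the uniform norm of arcs, $\CC(\R^n)$ for the family of nonempty compact convex subsets of $\R^n$, and $\haus$ for the Hausdorff distance. Upper semicontinuous is abbreviated as usc. Every usc mapping $F\colon\R^n\to\CC(\R^n)$ is bounded on bounded sets.

\begin{Definition}[ROSL mappings]
A mapping $F\colon\R^n\to\CC(\R^n)$ is ROSL with constant $l\in\R$ if, whenever $x,x'\in\R^n$ and $v\in F(x)$, some $v'\in F(x')$ satisfies $\la v-v',x-x'\ra\le l|x-x'|^2$.
\end{Definition}

In terms of the support function $\sigma(z,p):=\max_{v\in F(z)}\la v,p\ra$, this means that
\begin{equation}\label{supp}
\sigma(z+tp,p)\le\sigma(z,p)+lt|p|^2\quad\mbox{for all }z,p\in\R^n,\ t>0.
\end{equation}
Until the end of Section~3, $F\colon\R^n\to\CC(\R^n)$ is usc and ROSL with constant $l$, the step $h>0$ satisfies $\kappa:=1-lh>0$, and
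\[
\res(x,y):=\dist\big(y,x+hF(y)\big),\qquad d(x,y):=\dist\big(y,\Phi_h(x)\big).
\]
The following lemma is \cite[Theorem~4]{br}; see also \cite[Lemma~2.2]{mt}.

\begin{Lemma}[solvability of one step]\label{solv}
The sets $\Phi_h(x)$ are nonempty, and $d(x,y)\le\res(x,y)/\kappa$ for all $x,y\in\R^n$.
\end{Lemma}

The sets $\Phi_h(x)$ are closed since $F$ is usc. They are compact, because comparing $z\in\Phi_h(x)$ with the origin in the ROSL condition gives
\begin{equation}\label{apriori}
(1-lh)|z|\le|x|+h\max_{v\in F(0)}|v|.
\end{equation}
If $z\in\Phi_h(x)$, then $\res(x',z)\le|x-x'|$. Hence $\Phi_h$ is Lipschitzian by Lemma~\ref{solv}, and $d$ is continuous. In contrast, the residual need not be small near $\Phi_h(x)$. For the negative subdifferential of $|\cdot|$ on $\R$ we have $\Phi_h(0)=\{0\}$, but $\res(0,y)>h$ for all $y\ne0$.

A subset $Z$ of a metric space $Y$ is a {\em retract} of $Y$ if some continuous mapping $Y\to Z$ is the identity on $Z$. A metric space $Z$ is an {\em absolute retract} if every continuous mapping into $Z$ from a closed subset of a metric space extends continuously to that whole space. Convex subsets of normed spaces and their retracts are absolute retracts, and absolute retracts are contractible and locally contractible; see \cite{b}.

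\begin{Lemma}[outer smoothing]\label{smooth}
There are mappings $F_\rho\colon\R^n\to\CC(\R^n)$, $\rho>0$, with
\begin{equation}\label{sand}
F(z)\subset F_\rho(z)\subset\overline{\rm co}\,F(z+3\rho\B),
\end{equation}
whose support functions $\sigma_\rho(z,p)$ are differentiable in $z$ and satisfy $\la\nabla_z\sigma_\rho(z,p),p\ra\le l|p|^2$. Both $\sigma_\rho(z,p)$ and $\nabla_z\sigma_\rho(z,p)$ are locally Lipschitzian in $(\rho,z,p)$.
\end{Lemma}
\begin{Proof}
The function $\sigma^r(z,p):=\sup_{|w|<r}\sigma(z+w,p)$ is lower semicontinuous in $(z,r)$ and satisfies \eqref{supp}. It is sublinear in $p$, with a Lipschitz constant that is locally bounded in $(z,r)$. Take a smooth probability density $\chi$ with compact support in $\{(w,r)\,|\;|w|<1<r<2\}$ and put
\[
\sigma_\rho(z,p):=\int\sigma^{\rho r}(z+\rho w,p)\,\chi(w,r)\,dw\,dr
=\frac1{\rho^{n+1}}\int\sigma^r(w,p)\,\chi\Big(\frac{w-z}\rho,\frac r\rho\Big)dw\,dr.
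\]
By the first formula, $\sigma_\rho$ is sublinear in $p$, satisfies \eqref{supp}, and lies between $\sigma$ and $\sigma^{3\rho}$. It is therefore the support function of a set $F_\rho(z)$ obeying \eqref{sand}. The second formula gives the stated regularity. Letting $t\downarrow0$ in \eqref{supp} gives the gradient inequality.
\end{Proof}

\section{Continuous Solvability of Implicit Euler Scheme}

In this section we construct a continuous solver for \eqref{step}. For parameters $\pi=(\rho,\delta,\ve,x,y)$ with $\rho,\delta>0$, $\ve\ge0$, and $x,y\in\R^n$, define
\[
s(z):=\sqrt{\delta^2+|z-y|^2},\qquad u(z):=\frac{z-y}{s(z)},\qquad
A(z):=z-x-hF_\rho(z)+\ve u(z).
\]
The perturbation $\ve u=\ve\nabla s$ has norm at most $\ve$ and vanishes at $y$. Let $a(z)$ be the element of least norm in $A(z)$, and consider the equation
\begin{equation}\label{flow}
\dot z(t)=-a\big(z(t)\big),\qquad z(0)=\zeta.
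\end{equation}

\begin{Lemma}[flow of the least residual]\label{lflow}
The field $a(z)$ is continuous in $(z,\pi)$ and locally Lipschitzian in $z$. Equation \eqref{flow} has a unique solution on $[0,\infty)$, along which
\begin{equation}\label{decay}
\frac d{dt}\,\frac{|a|^2}2\le-\kappa|a|^2-\frac\ve s\big(|a|^2-\la a,u\ra^2\big).
\end{equation}
This solution has length at most $|a(\zeta)|/\kappa$. Its limit $z_\infty$ satisfies $0\in A(z_\infty)$ and depends continuously on $(\zeta,\pi)$.
\end{Lemma}
\begin{Proof}
Put
\[
K(z,p):=\min_{b\in A(z)}\la b,p\ra=\la z-x+\ve u(z),p\ra-h\sigma_\rho(z,p).
\]
Since $\nabla u=(I-uu^T)/s$, Lemma~\ref{smooth} yields
\begin{equation}\label{Kp}
\la\nabla_zK(z,p),p\ra\ge\kappa|p|^2+\frac\ve s\big(|p|^2-\la p,u\ra^2\big).
\end{equation}
For $a=a(z)$ we have $K(z,p)\le\la a,p\ra$ and $K(z,a)=|a|^2$. Therefore
\begin{equation}\label{dual}
K(z,p)-\tfrac12|p|^2\le\tfrac12|a|^2-\tfrac12|p-a|^2,\quad\mbox{with equality at }p=a.
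\end{equation}
Let $K'$ correspond to parameters $\pi'$, and let $a'$ be the element of least norm for $(z',\pi')$. Adding \eqref{dual} at $p=a'$ to its counterpart at $p=a$, we obtain
\[
|a-a'|^2\le\big[K(z,a)-K'(z',a)\big]-\big[K(z,a')-K'(z',a')\big].
\]
As $a$ is locally bounded, this proves its joint continuity. If $\pi'=\pi$, the right-hand side is locally bounded by a constant times $|z-z'|\,|a-a'|$, since $\nabla_zK$ is locally Lipschitzian in $p$. Thus $a$ is locally Lipschitzian in $z$.

By \eqref{dual}, the function $|a(z)|^2/2$ is the maximum of $K(z,p)-|p|^2/2$ over $p$, attained only at $p=a(z)$. Danskin's theorem \cite{da} on differentiating a maximum shows that it is continuously differentiable with gradient $\nabla_zK(z,a(z))$. Now \eqref{decay} follows from \eqref{Kp}. Since $|u|<1$, we get $|a(z(t))|\le|a(\zeta)|\exp(-\kappa t)$. This gives global existence, the length bound, and $a(z_\infty)=0$. The convergence $z(t)\to z_\infty$ is locally uniform in $(\zeta,\pi)$, so $z_\infty$ inherits continuous dependence from $z(t)$.
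\end{Proof}

The length bound involves the residual, so it does not keep the flow near a starting point that is close to $\Phi_h(x)$. The next lemma does so, with an estimate free of $\rho$. Its idea is that the ROSL condition forbids the flow to move radially away from $y$. Any other outward motion crosses the directions in which $s$ is curved, and so it uses up a fixed amount of residual each time $s$ doubles.

\begin{Lemma}[confinement of the flow]\label{conf}
Let $\zeta=y$, $d(x,y)\le\delta$, and $0<\ve\le M$. Suppose that $z-x-hF_\rho(z)\subset M\B$ at all points $z$ of the solution to \eqref{flow}. Then
\[
|z(t)-y|\le\frac{2M\delta}\ve\exp\Big(\frac{64M^3}{\ve^3}\Big)\quad\mbox{for all }t\ge0.
\]
\end{Lemma}
\begin{Proof}
If $a$ vanishes somewhere along the solution, then $z(t)\equiv y$ by uniqueness. Otherwise put $e:=a/|a|$ and $\gamma:=-\la e,u\ra\in(-1,1)$. By \eqref{flow} and \eqref{decay},
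\begin{equation}\label{two}
\frac d{dt}\ln s=\gamma\,\frac{|a|}s,\qquad\frac d{dt}|a|\le-\ve(1-\gamma^2)\frac{|a|}s.
\end{equation}
Set $s_0:=2M\delta/\ve\ge2\delta$ and $V:=\ln s+64M^2\ve^{-3}|a|$. We claim that $\dot V\le0$ whenever $s\ge s_0$. This is clear from \eqref{two} if $\gamma\le0$, so let $\gamma>0$.

Choose $\bar y\in\Phi_h(x)$ with $|\bar y-y|\le\delta$. The ROSL condition applied to $(\bar y-x)/h\in F(\bar y)$ gives $v\in F(z)\subset F_\rho(z)$ such that
\[
\la z-x-hv,z-\bar y\ra\ge\kappa|z-\bar y|^2\ge0.
\]
The vector $b:=z-x-hv+\ve u$ belongs to $A(z)$, has norm at most $2M$, and satisfies
\[
\la b,u\ra\ge-\frac{M\delta}s+\ve\Big(1-\frac{\delta^2}{s^2}\Big)\ge-\frac\ve2+\frac{3\ve}4=\frac\ve4.
\]
Also $\la b,e\ra\ge|a|>0$, because $a$ has least norm in the convex set $A(z)$. Since $|u+\gamma e|^2=|u|^2-\gamma^2$, it follows that
\[
\frac\ve4\le\la b,u+\gamma e\ra\le2M\sqrt{1-\gamma^2}.
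\]
Hence $1-\gamma^2\ge\ve^2/(64M^2)$, and \eqref{two} proves the claim.

Initially $s=\delta<s_0$ and $|a|\le M$, and $|a|$ does not increase. If $s>s_0$ at time $t$, compare $V$ with its value at the last earlier time at which $s=s_0$. This gives $\ln s\le\ln s_0+64M^3\ve^{-3}$ at time $t$. It remains to note that $|z-y|\le s$.
\end{Proof}

We can now prove the main result of the paper.

\begin{Theorem}[continuous solvability of the implicit step]\label{main}
Let $F\colon\R^n\to\CC(\R^n)$ be usc and ROSL with constant $l$, and let $h>0$ satisfy $lh<1$. For every $\beta>0$ there is a continuous mapping $R\colon\R^n\times\R^n\to\R^n$ such that
\begin{equation}\label{R}
R(x,y)\in\Phi_h(x)\quad\mbox{and}\quad|R(x,y)-y|\le\frac{1+\beta}{1-lh}\dist\big(y,x+hF(y)\big)
\end{equation}
for all $x,y\in\R^n$.
\end{Theorem}
\begin{Proof}
It suffices to obtain \eqref{R} with $2\beta$ in place of $\beta$. We first solve the smoothed inclusions. Put $\theta(\delta):=[\ln(3+1/\delta)]^{-1/4}\in(0,1)$ and note that, for each fixed $M$,
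\begin{equation}\label{theta}
\theta(\delta)\to0\quad\mbox{and}\quad\frac\delta{\theta(\delta)}\exp\Big(\frac{64M^3}{\theta(\delta)^3}\Big)\to0\quad\mbox{as }\delta\downarrow0.
\end{equation}
For $\rho\in(0,1]$ and $(x,y)$ in the open set $D:=\{d>0\}$, let
\[
r_\rho:=\dist\big(y,x+hF_\rho(y)\big)\le\res(x,y),\qquad\delta:=d(x,y),\qquad\ve:=\min\{\beta r_\rho,\theta(\delta)\}.
\]
Run \eqref{flow} with these parameters from $y$. Its limit $z'$ satisfies $|z'-y|\le r_\rho/\kappa$ and $\dist(z',x+hF_\rho(z'))\le\ve$. Then run \eqref{flow} from $z'$ with the perturbation switched off, and call the limit $Q_\rho(x,y)$. By Lemma~\ref{lflow}, we have $|Q_\rho(x,y)-z'|\le\ve/\kappa$, and $Q_\rho(x,y)$ is continuous on $(0,1]\times D$. Outside $D$ put $Q_\rho(x,y):=y$. In both cases $Q_\rho\in x+hF_\rho(Q_\rho)$. These mappings have the following properties:
\begin{enumerate}
\item[(a)] $|Q_\rho(x,y)-y|\le(1+\beta)\res(x,y)/\kappa$.
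\item[(b)] $|Q_\rho(x,y)-y|\to0$ as $d(x,y)\to0$, uniformly for $\rho\in(0,1]$ and $(x,y)$ in bounded sets.
\item[(c)] $d(x,Q_\rho(x,y))\to0$ as $\rho\downarrow0$, uniformly for $(x,y)$ in bounded sets.
\end{enumerate}

Property (a) holds since $\ve\le\beta r_\rho$. To check (b), let $(x,y)$ range over a bounded subset of $D$. The residual is bounded there, so the first flows stay in one bounded set. By \eqref{sand}, a single $M\ge1$ serves in Lemma~\ref{conf} for all $\rho\in(0,1]$. If $\ve=\theta(\delta)$, that lemma gives
\[
|Q_\rho(x,y)-y|\le\frac{2M\delta}{\theta(\delta)}\exp\Big(\frac{64M^3}{\theta(\delta)^3}\Big)+\frac{\theta(\delta)}\kappa.
\]
Otherwise $r_\rho<\theta(\delta)/\beta$, and so $|Q_\rho(x,y)-y|\le(1+\beta)\theta(\delta)/(\beta\kappa)$. Thus (b) follows from \eqref{theta}.

To check (c), let $\rho_\nu\downarrow0$, let $(x_\nu,y_\nu)$ be bounded, and put $z_\nu:=Q_{\rho_\nu}(x_\nu,y_\nu)$. By (a) we may pass to a subsequence with $(x_\nu,z_\nu)\to(x,z)$. We have $(z_\nu-x_\nu)/h\in\overline{\rm co}\,F(z_\nu+3\rho_\nu\B)$. Upper semicontinuity and the convexity of $F(z)$ give $z\in\Phi_h(x)$. Hence $d(x_\nu,z_\nu)\to0$, which proves (c).

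Next we remove the smoothing. Call $\rho$ {\em admissible} for $(x,y)\in D$ if $y^+:=Q_\rho(x,y)$ satisfies
\begin{equation}\label{adm}
d(x,y^+)\le\tfrac12\,d(x,y)\quad\mbox{and}\quad\sup_{0<\rho'\le1}|Q_{\rho'}(x,y^+)-y^+|\le\tfrac\beta2\,d(x,y).
\end{equation}
Cover $D$ by bounded open sets $O_\alpha$ on each of which $d$ is bounded away from zero. By (a), the pairs $(x,y^+)$ arising from $O_\alpha$ form a bounded set. By (c) and (b), there is $\rho_\alpha\in(0,1]$ such that every $\rho\le\rho_\alpha$ is admissible throughout $O_\alpha$. Take a locally finite partition of unity $\{\psi_\alpha\}$ subordinate to this cover, and let $\rho(x,y):=\sum_\alpha\psi_\alpha(x,y)\rho_\alpha$. This continuous function is admissible at each point of $D$, since it does not exceed the largest $\rho_\alpha$ with $\psi_\alpha(x,y)>0$.

Define $G(x,y):=Q_{\rho(x,y)}(x,y)$ on $D$ and $G(x,y):=y$ elsewhere. By (b), the mapping $G$ is continuous on $\R^n\times\R^n$. Let $y_0:=y$ and $y_{i+1}:=G(x,y_i)$. Then \eqref{adm} gives
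\[
d(x,y_i)\le2^{-i}d(x,y)\quad\mbox{and}\quad|y_{i+1}-y_i|\le\beta\,2^{-i}d(x,y)\quad\mbox{for }i\ge1.
\]
Thus $y_i$ converges locally uniformly to a continuous mapping $R(x,y)\in\Phi_h(x)$. By (a) and Lemma~\ref{solv},
\[
|R(x,y)-y|\le|y_1-y|+\beta\,d(x,y)\le(1+2\beta)\res(x,y)/\kappa,
\]
as required.
\end{Proof}

\begin{Corollary}[structure of steps, graphs, and preimages]\label{ar}
Under the assumptions of Theorem~{\rm\ref{main}}, every set $\Phi_h(x)$ is a compact absolute retract, and a continuous selection of $\Phi_h$ passes through every point of its graph. The graph of $F$ is a retract of $\R^{2n}$. If $l<0$, then every preimage $F^{-1}(b)$, $b\in\R^n$, is a compact absolute retract.
\end{Corollary}
\begin{Proof}
By \eqref{R}, we have $R(x,y)=y$ for $y\in\Phi_h(x)$. Hence $R(x,\cdot)$ is a retraction, and $R(\cdot,y)$ is a selection through $(x,y)$. The mapping $(y,v)\mapsto(z,(z-x)/h)$, where $x:=y-hv$ and $z:=R(x,y)$, retracts $\R^{2n}$ onto the graph of $F$. Finally, $F^{-1}(b)$ is the step $\Phi_1(-b)$ for the mapping $z\mapsto z+F(z)$, whose ROSL constant is $1+l<1$.
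\end{Proof}

The restriction on the step cannot be relaxed, even if the set \eqref{step} is nonempty and compact.

\begin{Example}[a sine curve at the critical step]\rm
Let $Z\subset\R^2$ be the closure of the curve $\{(\sin(1/t),t)\,|\;0<t\le1\}$, and define the convex functions
\[
\psi(p):=\max_{z\in Z}\big(\la p,z\ra-z_2^2/2\big),\qquad\phi(z):=\max_{|p|\le2}\big(\la p,z\ra-\psi(p)\big).
\]
Let $p=(0,\lambda)$ with $\lambda\in[0,1]$. By conjugacy, $p\in\partial\phi(z)$ if and only if $z\in\partial\psi(p)$. The maximum defining $\psi(p)$ is attained exactly on the convex set $\{z\in Z\,|\;z_2=\lambda\}$, which therefore equals $\partial\psi(p)$. The mapping $F(z):=z-\partial\phi(z)+(\{0\}\times[0,1])$ has values in $\CC(\R^2)$ and is usc and ROSL with $l=1$. Its step $\Phi_1(0)=Z$ is neither path connected nor locally connected.
\end{Example}

\section{Continuous Approximation of Trajectory Sets}

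We return to the differential inclusion \eqref{di} and impose the following assumptions on $F\colon\R^n\times[0,T]\to\CC(\R^n)$ for the rest of the paper.
\begin{enumerate}
\item[\bf(H1)] $F$ is bounded on bounded sets.
\item[\bf(H2)] For every $t$, the mapping $F(\cdot,t)$ is usc and ROSL with a constant $l\ge0$ independent of $t$.
\item[\bf(H3)] For a.e.\ $t$, we have $\haus(F(x,t'),F(x,t))\to0$ as $t'\to t$, uniformly for $x$ in bounded sets.
\end{enumerate}
Only meshes with $lh_k\le1/2$ are considered. Let $S$ be the set of trajectories of \eqref{di}, and let $S_k$ be the set of solutions to \eqref{ie}, identified with their piecewise linear interpolants.

Put $\mu:=\sup\{|v|\,|\;v\in F(0,t),\ t\in[0,T]\}$. By (H2), every $v\in F(x,t)$ satisfies $\la v,x\ra\le l|x|^2+\mu|x|$. Gronwall's inequality and \eqref{apriori} show that all arcs in $S$ and $S_k$ take values in the closed ball $U$ about the origin of radius $\exp(2lT)(\max_{x\in X_0}|x|+\mu T)$. Let $m_F$ bound $F$ on $U\times[0,T]$. Then $S$ and $S_k$ lie in the compact convex subset
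\[
Y:=\big\{y\colon[0,T]\to U\,\big|\;y(0)\in X_0,\ y\mbox{ is Lipschitzian with constant }m_F\big\}
\]
of $C[0,T]$. In this section $C$ denotes constants depending only on $T$, $l$, $m_F$, and the radius of $U$. Define
\[
\omega_k(t):=\sup_{x\in U}\haus\big(F(x,t),F(x,t_j)\big)\ \mbox{ on }(t_{j-1},t_j],\qquad
\eta_k:=\sqrt{h_k}+\int_0^T\omega_k(t)\,dt.
\]
By (H1) and (H3), the functions $\omega_k$ are uniformly bounded, a.e.\ continuous, and tend to zero a.e. Hence $\eta_k\to0$, and $\eta_k=\sqrt{h_k}$ if $F$ is autonomous. It is convenient to write $S_\infty:=S$ and $h_\infty=\omega_\infty=\eta_\infty:=0$.

We need the standard fact that $S$ is closed and contains every uniform limit $y$ of arcs $y^\nu\in S_{k_\nu}$ with $k_\nu\to\infty$. Indeed, in either case $\dist(\dot y^\nu(t),F(y(t),t))\to0$ a.e.\ and $\dot y^\nu\to\dot y$ weakly in $L^2$, so Mazur's theorem gives $y\in S$.

For fixed $k$, let $R_j$ be the mapping from Theorem~\ref{main} for $F(\cdot,t_j)$, $h=h_k$, and $\beta=1/k$. The constant $q:=(1+1/k)/(1-lh_k)$ in \eqref{R} satisfies $1\le q\le1+Ch_k$ and $q^k\le C$. Part (i) of the next theorem is the procedure from the proof of \cite[Theorem~3.1]{mt}, run with these continuous solvers. Part (ii) adapts the switching in time used for Lipschitzian inclusions in \cite{c}.

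\begin{Theorem}[structure of discrete trajectory sets]\label{disc}
Under {\rm(H1)--(H3)} the following hold:

{\bf(i)} $S_k$ is a retract of $Y$, and hence a compact absolute retract.

{\bf(ii)} There is a continuous mapping $H_k\colon S_k\times S_k\times[0,1]\to S_k$ such that $H_k(a,b,0)=a$, $H_k(a,b,1)=b$, and $\|H_k(a,b,s)-b\|\le C(\|a-b\|+h_k)$.
\end{Theorem}
\begin{Proof}
For any vectors $y_0\in X_0$ and $y_1,\ldots,y_k\in\R^n$, the recursion
\begin{equation}\label{rec}
z_0:=y_0,\qquad z_j:=R_j(z_{j-1},y_j)
\end{equation}
defines $z\in S_k$ continuously. If $y_0,\ldots,y_i$ satisfy \eqref{ie}, then $z_j=y_j$ for $j\le i$. Taking $y_j:=y(t_j)$ for $y\in Y$ proves (i).

For (ii), let $H_k(a,b,s):=z$ be given by \eqref{rec} with
\[
y_j:=a_j+\lambda_j(b_j-a_j),\qquad\lambda_j:=\min\big\{1,\max\{0,\,j-k+(k+1)s\}\big\}.
\]
All the $\lambda_j$ equal $0$ at $s=0$ and $1$ at $s=1$, which gives the end values. Let $i$ be the last index with $\lambda_i=0$, or $i:=0$ if there is none. For $j\le i$ we have $z_j=y_j$, so $|z_j-b_j|\le\|a-b\|$. The next step increases this distance by at most $2m_Fh_k$. For $j\ge i+2$ we have $y_j=b_j$, and \eqref{R} yields
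\[
|z_j-b_j|\le q\dist\big(b_j,z_{j-1}+h_kF(b_j,t_j)\big)\le q\,|z_{j-1}-b_{j-1}|.
\]
Thus $\|z-b\|\le q^k(\|a-b\|+2m_Fh_k)$.
\end{Proof}

When $F$ is discontinuous, the nodes of a trajectory $y\in S$ may have large residuals, and \eqref{R} gives no useful bound for \eqref{rec}. We therefore aim only {\em halfway} toward $y$. For $y\in Y$ define $\cD_ky:=z\in S_k$ by
\begin{equation}\label{mid}
z_0:=y(0),\qquad\hat y_j:=\tfrac12\big(z_{j-1}+y(t_{j-1})\big),\qquad z_j:=R_j(z_{j-1},\hat y_j).
\end{equation}
The mapping $\cD_k\colon Y\to S_k$ is continuous and preserves initial points. It acts as a continuous implicit version of the extremal aiming of Krasovskii and Subbotin \cite{ks}.

\begin{Lemma}[tracking by midpoints]\label{track}
For all $y\in Y$ and $\bar y\in S_i$, where $i=\infty$ is allowed, we have
\[
\|\cD_ky-y\|\le C\big(\|y-\bar y\|^{1/2}+\eta_i+\eta_k\big).
\]
\end{Lemma}
\begin{Proof}
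Put $z:=\cD_ky$, $e:=z-\bar y$, $h:=h_k$, and $\delta:=\|y-\bar y\|+h_i+h_k\le C$. Fix $j$ and let
\[
v_j:=(z_j-z_{j-1})/h,\qquad p:=z_{j-1}-\hat y_j=\hat y_j-y(t_{j-1}).
\]
Note that $\hat y_j\in U$. By \eqref{R}, every $v\in F(\hat y_j,t_j)$ satisfies $|p+hv_j|^2\le q^2|p+hv|^2$. Expanding the squares and using $q^2-1\le Ch$, we get
\begin{equation}\label{aim}
\la v_j-v,p\ra\le C(|p|^2+h)\quad\mbox{for all }v\in F(\hat y_j,t_j).
\end{equation}

For a.e.\ $t\in(t_{j-1},t_j)$ there is $\xi\in U$ such that
\[
|\xi-\bar y(t)|\le m_Fh_i\quad\mbox{and}\quad\dist\big(\dot{\bar y}(t),F(\xi,t)\big)\le\omega_i(t).
\]
Namely, $\xi$ is the value of $\bar y$ at the next node of its own mesh, or $\xi=\bar y(t)$ if $i=\infty$. Choose $w\in F(\xi,t_j)$ with $|w-\dot{\bar y}(t)|\le\omega_i(t)+\omega_k(t)$. By (H2), there is $v\in F(\hat y_j,t_j)$ with
\[
\la v-w,\hat y_j-\xi\ra\le l|\hat y_j-\xi|^2.
\]
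All these vectors are bounded by $C$, and both $\hat y_j-\xi$ and $e(t)/2$ differ from $p$ by at most $C\delta$. Hence $\la v-w,p\ra\le l|p|^2+C\delta$. Adding \eqref{aim} and replacing $p$ by $e(t)/2$, we obtain $\la v_j-w,e(t)\ra\le C(|e(t)|^2+\delta)$. Consequently
\[
\la\dot e,e\ra\le C(|e|^2+\delta)+(\omega_i+\omega_k)|e|\quad\mbox{a.e. on }[0,T].
\]
The function $E:=(|e|^2+\delta)^{1/2}$ thus satisfies $\dot E\le CE+\omega_i+\omega_k$ and $E(0)\le C\sqrt\delta$. Gronwall's inequality and $\|z-y\|\le\|e\|+\delta$ finish the proof.
\end{Proof}

\begin{Theorem}[continuous approximation of all trajectories]\label{cont}
Under {\rm(H1)--(H3)} the following hold, with all the mappings preserving initial points:

{\bf(i)} There are continuous mappings $\cD_k\colon S\to S_k$ and $\cL_k\colon S_k\to S$ such that
\[
\|\cD_kx-x\|\le C\eta_k\ \mbox{ for all }x\in S,\qquad\|\cL_kz-z\|\le C\eta_k\ \mbox{ for all }z\in S_k.
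\]

{\bf(ii)} There is a retraction $\Pi\colon Y\to S$. Hence $S$ is a compact absolute retract.
\end{Theorem}
\begin{Proof}
The first estimate in (i) is Lemma~\ref{track} with $y=\bar y=x$. To construct $\cL_k$, choose $k=k_0<k_1<\ldots$ with $\eta_{k_\nu}\le2^{-\nu}\eta_k$. For $z\in S_k$ put $z^0:=z$ and $z^\nu:=\cD_{k_\nu}z^{\nu-1}$. Lemma~\ref{track} with $y=\bar y=z^{\nu-1}$ gives $\|z^\nu-z^{\nu-1}\|\le C2^{-\nu}\eta_k$. Thus $z^\nu$ converges, uniformly in $z$, to an arc $\cL_kz\in S$. This proves (i).

For (ii), let $\Delta(y):=\min_{x\in S}\|y-x\|$. For each $\nu\ge1$ choose $k$ with $\eta_k\le2^{-\nu}$ and put $W_\nu:=\cL_k\cD_k\colon Y\to S$. By Lemma~\ref{track} and (i),
\begin{equation}\label{W}
\|W_\nu y-y\|\le C\big(\Delta(y)^{1/2}+2^{-\nu}\big).
\end{equation}
The continuous mapping
\[
G_\nu y:=y+\min\{1,4^\nu\Delta(y)\}\,(W_\nu y-y)
\]
sends $Y$ into itself, preserves initial points, and is the identity on $S$. If $\Delta(y)\ge4^{-\nu}$, then $G_\nu y\in S$. Otherwise $\|G_\nu y-W_\nu y\|\le C2^{-\nu}$ by \eqref{W}. In both cases $\Delta(G_\nu y)\le C2^{-\nu}$. Using \eqref{W} again, we see that $G_{\nu+1}$ moves points of $G_\nu(Y)$ by at most $C2^{-\nu/2}$. Hence $G_\nu\circ\cdots\circ G_1$ converges uniformly to a retraction $\Pi$ of $Y$ onto $S$.
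\end{Proof}

In particular, the selection theorem of \cite{c} holds for the discontinuous convex-valued inclusions considered here.

\begin{Corollary}[selections and reachable sets]
For every $\bar x\in S$ there is a continuous mapping $X_0\ni\xi\mapsto x_\xi\in S$ with $x_\xi(0)=\xi$ and $x_{\bar x(0)}=\bar x$. The reachable sets of \eqref{di} and \eqref{ie} are compact, path connected, and locally connected.
\end{Corollary}
\begin{Proof}
Project the arc $\bar x(\cdot)+\xi-\bar x(0)$ pointwise onto $U$, which gives an element of $Y$, and apply $\Pi$. The reachable sets are continuous images of compact absolute retracts, and the three listed properties pass to such images.
\end{Proof}

\section{Convergence of Level Sets and Minimax Values}

We now compare problem $(P)$ with its discretization under one more assumption.
\begin{enumerate}
\item[\bf(H4)] The functions $\varphi_0$ and $f$ are Lipschitzian on $U$ and $U\times[0,T]$, respectively.
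\end{enumerate}
From now on $C$ may also depend on their Lipschitz constants. The discrete cost is
\[
J_k[z]:=\varphi_0\big(z(T)\big)+h_k\sum_{j=1}^kf\big(z(t_j),t_j\big).
\]
It contains no penalty referring to a known minimizer. As in \cite{mt}, we allow a tolerance in the endpoint constraint. For $c\in\R$ and $\alpha\ge0$ define the level sets
\begin{align*}
S(c,\alpha)&:=\big\{x\in S\,\big|\;J[x]\le c,\ \dist(x(T),\Omega)\le\alpha\big\},\\
S_k(c,\alpha)&:=\big\{z\in S_k\,\big|\;J_k[z]\le c,\ \dist(z(T),\Omega)\le\alpha\big\}.
\end{align*}
The relation between them given by the next theorem is a homotopy version of the interleavings of \cite{cc}.

\begin{Theorem}[homotopy convergence of level sets]\label{level}
Under {\rm(H1)--(H4)} there is a constant $C$ such that the following hold with $\ve_k:=C\eta_k$ for all $k$, $c$, and $\alpha$:

{\bf(i)} $\cD_k$ maps $S(c,\alpha)$ into $S_k(c+\ve_k,\alpha+\ve_k)$, and $\cL_k$ maps $S_k(c,\alpha)$ into $S(c+\ve_k,\alpha+\ve_k)$.

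{\bf(ii)} The two compositions
\begin{align*}
\cL_k\cD_k&\colon S(c,\alpha)\to S(c+2\ve_k,\alpha+2\ve_k),\\
\cD_k\cL_k&\colon S_k(c,\alpha)\to S_k(c+2\ve_k,\alpha+2\ve_k)
\end{align*}
are homotopic to the inclusion mappings.
\end{Theorem}
\begin{Proof}
The functionals $J$, $J_k$, and $y\mapsto\dist(y(T),\Omega)$ are Lipschitzian on $Y$ uniformly in $k$, and $|J_k-J|\le Ch_k\le C\eta_k$ there. Hence (i) follows from Theorem~\ref{cont}(i). For (ii) it suffices to join each composition to the identity, within $S$ or $S_k$ respectively, by a homotopy that moves points by at most $C\eta_k$. In $S_k$ we take $H_k(z,\cD_k\cL_kz,s)$ from Theorem~\ref{disc}(ii).

For $x\in S$ put $x':=\cL_k\cD_kx$, and take a finer mesh $i$ with $\eta_i\le\eta_k$. Join $x$ to $x'$ in $Y$ by the segment from $x$ to $\cD_ix$, the path $H_i(\cD_ix,\cD_ix',\cdot)$, and the segment from $\cD_ix'$ to $x'$. This path depends continuously on $x$. It stays within $C\eta_k$ of $x$ and, by Theorem~\ref{cont}(i), within $C\eta_i$ of $S$. The retraction $\Pi$ is uniformly continuous on $Y$ and fixes $S$. If $i$ is large enough, it therefore moves the points of all these paths by at most $\eta_k$. Composing the paths with $\Pi$ gives the required homotopy in $S$.
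\end{Proof}

To state two consequences, let $\Omega=\R^n$, so that $\alpha$ can be omitted. Let $\B^N$ be the closed unit ball of $\R^N$, and let $\gamma_0\colon\partial\B^N\to S$ be continuous. Define the {\em minimax values}
\[
c^*:=\inf_\gamma\max_{\xi\in\B^N}J[\gamma(\xi)],\qquad c^*_k:=\inf_{\gamma_k}\max_{\xi\in\B^N}J_k[\gamma_k(\xi)],
\]
where $\gamma\colon\B^N\to S$ and $\gamma_k\colon\B^N\to S_k$ run over the continuous extensions of $\gamma_0$ and $\cD_k\gamma_0$. Such extensions exist because $S$ and $S_k$ are absolute retracts. For $N=1$ these are the mountain pass values between two trajectories.

\begin{Corollary}[minimax values and depth of spurious minima]\label{mm}
Let {\rm(H1)--(H4)} hold with $\Omega=\R^n$.

{\bf(i)} We have $|c^*_k-c^*|\le C\eta_k$, where $C$ depends neither on $N$ nor on $\gamma_0$.

{\bf(ii)} If all nonempty level sets $S(c)$ are path connected, then every $z\in S_k$ can be joined to any global minimizer of $J_k$ on $S_k$ by a path in $S_k$ along which $J_k\le J_k[z]+2\ve_k$.
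\end{Corollary}
\begin{Proof}
Composing $\gamma$ with $\cD_k$ gives $c^*_k\le c^*+\ve_k$. Conversely, given $\gamma_k$, the mapping $\cL_k\gamma_k$ has boundary values $\cL_k\cD_k\gamma_0$. Rescale it to $\frac12\B^N$ and fill the remaining annulus with the homotopy from the proof of Theorem~\ref{level}. We obtain an extension of $\gamma_0$ whose values lie within $C\eta_k$ of $\gamma_k(\B^N)$. Hence $c^*\le c^*_k+C\eta_k$.

For (ii), let $z^*$ be a global minimizer and $c:=J_k[z]$. Join $\cL_kz$ to $\cL_kz^*$ in $S(c+\ve_k)$ and apply $\cD_k$ to this path. By Theorem~\ref{level}, the new path lies in $S_k(c+2\ve_k)$, and its ends can be joined to $z$ and $z^*$ in the same set.
\end{Proof}

Spurious local minimizers do occur, even for smooth data, so Corollary~\ref{mm}(ii) cannot be strengthened to say that they are absent.

\begin{Example}[local minimizers created by the scheme]\rm
Let $n=2$, $T=1$, $X_0=\{0\}$, $f=0$, and
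\[
F(x):=\{(u,ux_1)\,|\;|u|\le1\},\qquad\varphi_0(x):=x_1^2/2-x_2+x_1^4.
\]
Trajectories of \eqref{di} satisfy $x_2=x_1^2/2$. Thus $J=(\int_0^1u\,dt)^4$ is convex in the control, and the level sets $S(c)$ are path connected. Discrete trajectories are parameterized by $u\in[-1,1]^k$, and
\[
J_k=-\frac{h_k^2}2\sum_{j=1}^ku_j^2+h_k^4\,\Sigma^4,\qquad\Sigma:=\sum_{j=1}^ku_j.
\]
At a vertex of the cube with $|\Sigma|\in\{2,3\}$ we have $u_j\,\partial J_k/\partial u_j\le-h_k^2+108h_k^4<0$ for all $j$ once $k\ge11$. Each of these exponentially many vertices is a strict local minimizer. None is global, since the vertices with $|\Sigma|\le1$ have a lower cost.
\end{Example}

\section{Concluding Remarks}

The assumptions under which the implicit Euler step was known to be solvable already make it continuously solvable. As a result, the scheme approximates the whole trajectory set of a ROSL differential inclusion continuously, and it reproduces the homotopy of the level sets of the Bolza cost up to a shift of order $\eta_k$.

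Several questions remain. We do not know whether one can take $\beta=0$ in Theorem~\ref{main}. Lemma~\ref{conf} leads only to a logarithmic bound on the displacement in terms of $d(x,y)$, and it would be interesting to decide whether a power bound holds. Section~5 relies on continuity of the cost in the uniform norm, so it does not cover integrands that depend on the velocity. Finally, the constants in Lemmas~\ref{conf} and~\ref{track} do not depend on the dimension, but the smoothing and the compactness arguments are finite-dimensional. An extension to the Hilbert space setting of \cite{rw} would have to replace both.

\end{document}
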